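# Multiple aspects of named individuals: limits to the strengthening of rational closure in DLs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gliozzi (2016) strengthens the rational closure of an $\mathcal{ALC}$ TBox so that an exception in one aspect need not block inheritance in another. We study how far this result extends to ABoxes.

Rational closure treats an ABox by minimizing the rank of each individual. With this mechanism, the multi-aspect semantics loses an ABox conclusion of rational closure on every TBox on which it gains a defeasible inclusion. For TBoxes made of parts with disjoint vocabularies, we determine exactly when some refinement of the rational closure ordering lets the mechanism keep the parts separate. For modular orderings, three defaults already make this impossible.

We then require only separation of disjoint vocabularies, invariance under renaming, and unanimity. A modular TBox closure has at most one such extension to ABoxes, which treats the individuals as further aspects. We characterize when it exists. When defined on all TBoxes, it contradicts rational closure on an ABox with two individuals, and its data complexity is $\mathrm{P}^{\mathrm{NP}[\log]}$-hard for a TBox with one default.

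## 1 Introduction

The rational closure of Giordano et al. (2013, 2015) adapts the construction of Lehmann and Magidor (1992) to $\mathcal{ALC}$. It has two parts. The closure of the TBox describes the typical instances of concepts. The closure of the ABox makes each named individual as typical as it can be without making another one less typical. We call this second mechanism *pointwise minimization*.

Gliozzi (2016) introduces one preference relation per aspect, with two aims: to reason separately about different aspects, and to keep every conclusion of rational closure. Her main theorem achieves the second aim for the TBox. Individuals raise a new difficulty, which the following statements illustrate.

**SET 1:**

- **Typical employees do not travel**
- **Typical employees who are managers travel**
- **Ann and Bob are employees, and Ann is a manager**
- **If Ann travels, so does her assistant Bob**

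**SET 2:**

- **Typical Italians drink wine**
- **Typical Italian athletes do not drink wine**

From these sets, rational closure does not decide whether Ann travels. If we add that Ann is an Italian athlete who drinks wine, it concludes that she does not travel. If we add instead that Bob is an Italian who drinks no wine, it concludes that she does. An individual who is exceptional in one aspect can take on exceptions in another at no cost. So on ABoxes the mixing of aspects produces conclusions, and a strengthening has to keep them.

We prove four results.

1. Under pointwise minimization, the multi-aspect semantics preserves the rational closure of all ABoxes only if it adds no defeasible inclusion to that of the TBox. The same holds for any class of ranked models meeting mild conditions (Theorem 1).
2. For TBoxes made of parts with disjoint vocabularies, we find exactly when pointwise minimization can keep the parts separate, over all preorders on types that refine rational closure (Theorem 2).
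3. Suppose a semantics separates disjoint vocabularies, is invariant under renaming, and rejects a situation when every individual could have a strictly lower rank. Then it concludes that Ann travels, even where rational closure concludes that she does not (Theorem 3).
4. **A modular TBox closure has at most one extension to ABoxes satisfying separation, invariance and unanimity** (Theorem 4). It has one exactly when it is separable on TBoxes. This covers the lexicographic closure, and the multi-aspect semantics on *flat* TBoxes, which have no exceptional antecedent and one default per aspect. There the extension minimizes the sum of the ranks of the individuals.

Section 2 recalls the two semantics and Section 3 states the separation requirement. Section 4 studies pointwise minimization, and Section 5 determines what can replace it.

## 2 Rational closure and the multi-aspect semantics

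A TBox $\mathcal T$ is a finite set of strict inclusions $C\sqsubseteq D$ and *defaults* $\mathbf T(C)\sqsubseteq D$. An ABox is a finite nonempty set of assertions $C(a)$ and $r(a,b)$. Here $C,D$ are $\mathcal{ALC}$ concepts, so $\mathbf T$ does not occur in ABoxes.

Models are $\mathcal{ALC}$ interpretations with a rank function $k:\Delta\to\mathbb N$ whose least value is 0. We write $k(C)$ for the least rank of an instance of $C$, and $\mathbf T(C)$ denotes the instances of that rank. An element *violates* $\mathbf T(C)\sqsubseteq D$ if it belongs to $C\sqcap\neg D$. All knowledge bases are assumed satisfiable. We make no unique name assumption.

**Definition 1 (Types).** A *type* of $\mathcal T$ is a conjunction that contains either $C$ or $\neg C$ for each $\mathcal{ALC}$ concept $C$ occurring in $\mathcal T$, and that has an instance in some model of $\mathcal T$. The set of types is $\Omega(\mathcal T)$.

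A model is *canonical* if it realizes every combination of concepts from the TBox and the query that is consistent with the TBox. Giordano et al. (2015) prove that an inclusion is in the rational closure of $\mathcal T$ iff it holds in all canonical models whose ranks are pointwise minimal. In these models $k(C)$ is the rank $\mathit{rank}(C)$ that rational closure assigns to $C$.

We use the following description of these models, which goes back to Pearl (1990). Call $\kappa:\Omega(\mathcal T)\to\mathbb N$ *admissible* if, whenever $\tau$ violates a default $\mathbf T(C)\sqsubseteq D$ of $\mathcal T$, some type $\sigma$ containing $C$ has $\kappa(\sigma)<\kappa(\tau)$. In a canonical model, the least ranks of the types form an admissible function. Conversely, reranking a canonical model by an admissible function gives a model.

Admissible functions are closed under pointwise minima, so there is a least one, $\rho$. The minimal canonical models are therefore those in which each element has the rank $\rho$ of its type. By leastness:

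- the values of $\rho$ form an initial segment of $\mathbb N$;
- $\rho(\tau)=0$ if $\tau$ violates no default;
- otherwise $\rho(\tau)$ is one more than the largest rank of the antecedent of a default violated by $\tau$.

**Definition 2 (Enriched models; Gliozzi 2016).** An *enriched model* of $\mathcal T$ is a model with a further rank function $k_A$ for each *aspect* $A$, that is, each concept occurring in $\mathcal T$. Every default $\mathbf T(C)\sqsubseteq A$ must hold for $k_A$ as well as for $k$. Let $m(x)$ be the largest $k(C)$ over the antecedents $C$ of the defaults violated by $x$, or $-1$ if there is none. It is required that $k(x)<k(y)$ whenever

- (a) $k_A(x)\le k_A(y)$ for all $A$, strictly for some $A$; or
- (b) $m(x)<m(y)$.

*Minimal* enriched models are obtained, for a fixed domain and interpretation, by minimizing first the aspect ranks and then $k$.

Gliozzi's main theorem says that the minimal canonical enriched models satisfy the rational closure of the TBox. On the following class they are easy to describe.

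**Definition 3 (Flat TBoxes).** A TBox is *flat* if the antecedents of its defaults have rank 0, and their right-hand sides are distinct and each contain a concept or role name.

Let $V(\tau)$ be the set of defaults violated by $\tau$. Let $\mathit{ht}(\tau)$ be the largest $\ell$ for which there are types with $V(\tau_0)\subsetneq\dots\subsetneq V(\tau_\ell)=V(\tau)$.

**Proposition 1.** *In a minimal canonical enriched model of a flat TBox, an element of type $\tau$ has rank $\mathit{ht}(\tau)$.*

**Proof.** In any enriched model, an element violating $\mathbf T(C)\sqsubseteq A$ has $k_A\ge1$. On the same interpretation, put $k_A=1$ on these elements, set all other aspect ranks to 0, and put $k=\mathit{ht}$. Each antecedent has an instance that violates nothing, so the defaults and (b) hold. Condition (a) now says that $V(x)\subsetneq V(y)$ implies $k(x)<k(y)$, and it holds too. Hence every minimal model has these aspect ranks. Given them, (a) forces $k\ge\mathit{ht}$. ∎

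**Example 1.** The defaults of SET 1 and SET 2 are

$$\mathcal T_{e}=\{\mathbf T(\mathit{Employee})\sqsubseteq\neg \mathit{Travels},\ \ \mathbf T(\mathit{Employee}\sqcap \mathit{Manager})\sqsubseteq \mathit{Travels}\},$$

$$\mathcal T_{w}=\{\mathbf T(\mathit{Italian})\sqsubseteq \mathit{Wine},\ \ \mathbf T(\mathit{Italian}\sqcap \mathit{Athlete})\sqsubseteq\neg \mathit{Wine}\}.$$

In each TBox, a type violates no default, the first, or the second, and accordingly has $\rho=0$, 1 or 2. In the minimal canonical enriched models of the union, the rank depends on these two values as follows.

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | 0 | 1 | 3 |
| **1** | 1 | 2 | 4 |
| **2** | 3 | 4 | 4 |

Indeed, with the two-valued aspect ranks of the last proof, the table satisfies Definition 2. It is also a lower bound. The general antecedents have instances violating nothing and the specific ones do not, so by (b) the general ones have lower rank. A second use of (b) puts every pair containing a 2 above $(1,1)$, and (a) gives the rest.

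## 3 Individuals and independent aspects

**Definition 4 (Profiles and selections).** Let $K=(\mathcal T,\mathcal A)$, and let $N$ be the set of individuals in $\mathcal A$. A *profile* is a map $f:N\to\Omega(\mathcal T)$. It is *possible* if some model of $K$ gives each $a\in N$ the type $f(a)$. The set of possible profiles is $\mathrm{Pos}(K)$.

A *selection* assigns to each $K$ a nonempty set $\mathrm{Sel}(K)\subseteq \mathrm{Pos}(K)$. It *entails* the assertions that hold in all models of $K$ with a selected profile.

The rational closure of the ABox consists of the assertions true in those minimal canonical models of $K$ whose vector $(k(a^I))_{a\in N}$ is componentwise minimal (Giordano et al. 2015). Any model of $K$ can be enlarged by a disjoint canonical model and reranked by $\rho$, without changing the truth of assertions. So this closure is given by selecting the possible profiles whose vector $(\rho(f(a)))_{a\in N}$ is minimal.

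Two TBoxes are *independent* if they share no concept or role name. Two knowledge bases are *independent* if they share no such name and have the same individuals. Individuals can always be added by assertions $\top(a)$.

**Lemma 1.** *For independent $K_1,K_2$ with TBoxes $\mathcal T_1,\mathcal T_2$,*

$$\Omega(\mathcal T_1\cup\mathcal T_2)=\Omega(\mathcal T_1)\times\Omega(\mathcal T_2),\qquad \mathrm{Pos}(K_1\cup K_2)=\mathrm{Pos}(K_1)\times \mathrm{Pos}(K_2),$$

*and $\rho(\sigma,\tau)=\max(\rho_1(\sigma),\rho_2(\tau))$.*

**Proof.** A model of the union is a model of both parts. Conversely, take the product of a model of $K_1$ and a model of $K_2$. Read the concept and role names of $K_i$ on the $i$-th coordinate, interpret individuals as pairs, and give $(x,y)$ the rank $\max(k_1(x),k_2(y))$. Concepts of $K_i$ then depend only on the $i$-th coordinate. As the other factor has an element of rank 0, typical instances project to typical instances. So the product is a model of the union, which proves the first two equalities.

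The function $\max(\rho_1,\rho_2)$ is admissible, since a witness from one part can be paired with a type of rank 0 from the other. Hence $\rho\le\max(\rho_1,\rho_2)$. The function $\sigma\mapsto\min_\tau\rho(\sigma,\tau)$ is admissible for $\mathcal T_1$, so $\rho(\sigma,\tau)\ge\rho_1(\sigma)$. Symmetrically, $\rho(\sigma,\tau)\ge\rho_2(\tau)$. ∎

**Lemma 2.** *Every nonempty $P\subseteq\Omega(\mathcal T)^N$ equals $\mathrm{Pos}(\mathcal T,\mathcal A)$ for some ABox $\mathcal A$ that uses only the names of $\mathcal T$ and fresh role names.*

**Proof.** Let $N=\{a_1,\dots,a_n\}$ and take fresh roles $r_i$. Assert $r_i(a_1,a_i)$ for all $i$. Also assert of $a_1$ the disjunction, over $f\in P$, of the concepts

$$\forall r_1.f(a_1)\sqcap\dots\sqcap\forall r_n.f(a_n).$$

Every model has its profile in $P$. Conversely, given $f\in P$, interpret each $a_i$ as an element of type $f(a_i)$ in a canonical model, and $r_i$ as $\{(a_1^I,a_i^I)\}$. ∎

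Aspects that share no vocabulary are the clearest case for separate reasoning, and we require separation only for them. The following are ABox versions of the syntax splitting postulates of Kern-Isberner, Beierle and Brewka (2020).

**Definition 5 (Separation and relevance).** For all independent $K_1,K_2$:

- **(Sep)** $\mathrm{Sel}(K_1\cup K_2)=\mathrm{Sel}(K_1)\times \mathrm{Sel}(K_2)$.
- **(Rel)** The projection of $\mathrm{Sel}(K_1\cup K_2)$ on the first component is $\mathrm{Sel}(K_1)$.

(Sep) implies (Rel). The latter says that $K_2$ does not affect which profiles of $K_1$ are selected.

**Example 2.** Let $K_e$ consist of $\mathcal T_e$ and the assertions

$$(\mathit{Employee}\sqcap \mathit{Manager})(\mathit{ann}),\quad \mathit{Employee}(\mathit{bob}),\quad \mathit{assistant}(\mathit{ann},\mathit{bob}),$$

$$(\neg \mathit{Travels}\sqcup\forall \mathit{assistant}.\mathit{Travels})(\mathit{ann}).$$

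If Ann travels, the ranks of Ann and Bob are $(1,1)$. Otherwise Ann has rank 2, and $(2,0)$ is possible.

Let $K_w$ consist of $\mathcal T_w$, $(\mathit{Italian}\sqcap \mathit{Athlete}\sqcap \mathit{Wine})(\mathit{ann})$ and $\top(\mathit{bob})$. In $K_e\cup K_w$ Ann always has rank 2. The least vector is $(2,0)$, so the rational closure contains $\neg \mathit{Travels}(\mathit{ann})$.

Let $K_w'$ consist of $\mathcal T_w$, $\top(\mathit{ann})$ and $(\mathit{Italian}\sqcap\neg \mathit{Wine})(\mathit{bob})$. In $K_e\cup K_w'$ the least vector is $(1,1)$, so the rational closure contains $\mathit{Travels}(\mathit{ann})$.

**Proposition 2.** *No selection satisfies (Rel) and entails the rational closure of every ABox.*

**Proof.** By (Rel) and Example 2, Ann would both travel and not travel in each profile of $\mathrm{Sel}(K_e)$. ∎

## 4 Minimizing the ranks of individuals

The two aims thus conflict on ABoxes. We now show that pointwise minimization obstructs each of them separately.

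Let $\mathcal C$ be a class of models of a TBox. Pointwise minimization over $\mathcal C$ takes the members that satisfy the ABox and keeps those whose vector $(k(a^I))_{a\in N}$ is minimal.

**Theorem 1.** *Let $\mathbf T(C)\sqsubseteq D$ be outside the rational closure of $\mathcal T$. Let $\mathcal C$ be a nonempty class of models of $\mathcal T$, each of which satisfies this inclusion, has an instance of $C$, and has an element violating a default. Suppose that membership in $\mathcal C$ does not depend on the interpretation of individuals or of a fresh role $r$. Then, for some ABox with three assertions, pointwise minimization over $\mathcal C$ loses a conclusion of rational closure.*

**Proof.** Let $\mathit{Norm}$ be the conjunction of the concepts $\neg C'\sqcup D'$ over the defaults $\mathbf T(C')\sqsubseteq D'$ of $\mathcal T$. Take

$$\mathcal A=\{C(a),\ r(a,b),\ (\neg D\sqcup\forall r.\neg \mathit{Norm})(a)\}.$$

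Some minimal canonical model has a typical instance $x$ of $C$ outside $D$. Interpret $a$ as $x$, $b$ as an element $y$ of rank 0, and $r$ as $\{(x,y)\}$. This satisfies $\mathcal A$ with the least possible vector, $(\mathit{rank}(C),0)$. So the rational closure contains $\mathit{Norm}(b)$.

Let $\ell$ be the least value of $k(C)$ over $\mathcal C$. In a model attaining it, interpret $a$ as a typical instance of $C$, $b$ as an element outside $\mathit{Norm}$, and $r$ as this pair. The result is a member of $\mathcal C$ that satisfies $\mathcal A$ and gives $a$ rank $\ell$.

Among all such members, choose one in which $b$ has least rank. Its vector is minimal, because $a$ can never have rank below $\ell$. In this model $a$ is a typical instance of $C$. Hence $D(a)$ holds, and so does $\neg \mathit{Norm}(b)$. ∎

The theorem applies to the minimal canonical enriched models of $\mathcal T$ whenever they satisfy a defeasible inclusion outside rational closure. These models exist: start from a finite minimal canonical model, set every $k_A=k$, and minimize. They also contain a violating element, since otherwise all their ranks would be 0 and they would agree with rational closure. So Gliozzi's theorem extends to all ABoxes, under pointwise minimization, only on TBoxes where the strengthening adds nothing.

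For the second aim, we allow any refinement of the rational closure ordering, modular or not.

**Definition 6 (Preferences).** A *preference* for $\mathcal T$ is a preorder $\preceq$ on $\Omega(\mathcal T)$, with strict part $\prec$, such that $\rho(\sigma)<\rho(\tau)$ implies $\sigma\prec\tau$. It is *modular* if it is total.

For profiles, $g\preceq f$ means that $g(a)\preceq f(a)$ for all $a$. We say that $g$ *dominates* $f$ if, in addition, $g(a)\prec f(a)$ for some $a$. Pointwise minimization selects the set $\mathrm{Min}(P)$ of undominated members of $P=\mathrm{Pos}(K)$.

Let $\mathcal T_1,\dots,\mathcal T_d$ be pairwise independent, with $d\ge2$. Let $h_i$ be the largest value of $\rho$ on $\Omega(\mathcal T_i)$, and assume $h_1\ge\dots\ge h_d\ge1$. A *system of preferences* assigns a preference to $\mathcal T_X=\bigcup_{i\in X}\mathcal T_i$ for each nonempty $X\subseteq\{1,\dots,d\}$. It satisfies (Sep) or (Rel) if pointwise minimization does so for all independent knowledge bases with TBoxes $\mathcal T_X,\mathcal T_Y$, where $X\cap Y=\emptyset$.

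**Theorem 2.** *A system of preferences of each of the following kinds exists exactly under the stated condition.*

| | satisfying (Sep) | satisfying (Rel) |
|---|---|---|
| arbitrary | $h_2=1$ | $h_2=1$, or $h_1\le2$, or $d=2$ |
| modular | $h_2=1$ and $d=2$ | $d=2$ |

**Proof.** By Lemmas 1 and 2, the postulates compare $\mathrm{Min}(P\times Q)$ with $\mathrm{Min}(P)$ and $\mathrm{Min}(Q)$, for arbitrary nonempty sets $P,Q$ of profiles of $\mathcal T_X,\mathcal T_Y$.

*Necessity.* Fix one type of each rank in each $\mathcal T_i$, and denote it by that rank.

Suppose $h_2\ge2$. With two individuals, take $P=\{(2,0),(1,1)\}$ for $\mathcal T_1$ and $Q=\{(0,2),(1,1)\}$ for $\mathcal T_2$. The first profile of each set is undominated. Their combination gives both individuals rank 2, while the combination of the second profiles gives both rank 1. So (Sep) fails.

Now assume (Rel). With one individual, $P=\{\sigma,\sigma'\}$ and $Q=\{\tau\}$, it gives

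$$\sigma\prec\sigma'\iff(\sigma,\tau)\prec(\sigma',\tau).\tag{1}$$

For modular preferences, the same equivalence then holds for $\preceq$. We claim that there are no types $p^-\prec p\prec p^+$ of $\mathcal T_X$ and $q^-,q^+$ of $\mathcal T_Y$ with

$$(p^+,q^-)\preceq(p,q^+)\quad\text{and}\quad(p^-,q^+)\preceq(p,q^-).\tag{2}$$

Suppose there were. With three individuals, let $P=\{f,f_1,f_2\}$ and $Q=\{g_1,g_2\}$, where

$$f=(p,p,p),\qquad f_1=(p^+,p^-,p^-),\qquad f_2=(p^-,p^+,p^-),$$

$$g_1=(q^+,q^-,q^-),\qquad g_2=(q^-,q^+,q^-).$$

Then $f\in \mathrm{Min}(P)$. But $(f_1,g_2)$ dominates $(f,g_1)$, by (2) for the first two individuals and (1) for the third. Likewise $(f_2,g_1)$ dominates $(f,g_2)$. So $f$ is missing from the projection of $\mathrm{Min}(P\times Q)$, against (Rel). This proves the claim.

Suppose $d\ge3$, $h_1\ge3$ and $h_2\ge2$. Take $X=\{1,3\}$, $Y=\{2\}$ and

$$p^-=(0,0),\quad p=(3,0),\quad p^+=(3,1),\quad q^-=0,\quad q^+=2.$$

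Then $p^-\prec p\prec p^+$ by (1). With coordinates in the order $1,2,3$, condition (2) reads $(3,0,1)\preceq(3,2,0)$ and $(0,2,0)\preceq(3,0,0)$. The second inequality holds by comparing ranks. The first follows by (1) from $(0,1)\prec(2,0)$ in $\mathcal T_{\{2,3\}}$. This contradicts the claim.

Suppose instead that $d\ge3$ and the preferences are modular. In $\mathcal T_{\{1,2,3\}}$, let $e_i$ be the tuple with 1 in position $i$ and 0 elsewhere. Order these tuples as $e_u\preceq e_v\preceq e_w$. Take $X=\{u,w\}$, $Y=\{v\}$ and, restricted to the relevant coordinates,

$$p^-=0,\quad p=e_w,\quad p^+=e_u+e_w,\quad q^-=0,\quad q^+=e_v.$$

Again $p^-\prec p\prec p^+$. Condition (2) reads $e_u+e_w\preceq e_v+e_w$ and $e_v\preceq e_w$. The first inequality follows from $e_u\preceq e_v$ by applying (1) twice, to delete coordinate $w$ and to restore it with value 1. This also contradicts the claim. Since (Sep) implies (Rel), all four conditions are necessary.

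*Sufficiency.* The preferences we use depend only on the tuple $x=(x_i)_{i\in X}$ of ranks of a type. In each system, a comparison is unaffected by coordinates on which the two tuples agree. Hence

$$\mathrm{Min}(P\times Q)\subseteq \mathrm{Min}(P)\times \mathrm{Min}(Q).$$

Fix $f\in \mathrm{Min}(P)$. We must show that $(f,g)$ is undominated for every $g\in \mathrm{Min}(Q)$ in the case of (Sep), and for some $g\in Q$ in the case of (Rel).

For the first two cases, put $L_t(x)=\{i:x_i\ge t\}$ for $t\ge 1$. Let $x'\preceq x$ if $x'=x$, or if $L_t(x')\subsetneq L_t(x)$ at the largest $t$ where these sets differ. This is a lexicographic product of inclusion orders, and it is a preference by Lemma 1. Observe that

$$\text{if }(x',y')\preceq(x,y)\text{ and }L_t(y')=L_t(y)\text{ for all }t\ge2,\text{ then }x'\preceq x.\tag{3}$$

Indeed, a difference at a level $t\ge2$ lies in the $X$ part, and the highest one decides both comparisons. If there is none, then $L_1(x')\subseteq L_1(x)$.

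*Case $h_2=1$.* By symmetry assume $1\notin Y$. Let $g\in \mathrm{Min}(Q)$ and $(f',g')\preceq(f,g)$. By (3), $f'\preceq f$, so $f'$ and $f$ have the same tuples. Then $g'\preceq g$, so $g'$ and $g$ have the same tuples too. This proves (Sep).

If also $d=2$, the same argument works for the modular order that compares $x_1$ first and $x_2$ second. This order is a preference because $x_2\le1$.

*Case $h_1\le2$.* Choose $g\in Q$ whose family $(L_2(g(a)))_{a\in N}$ is minimal under inclusion, and which is undominated among the members of $Q$ with that family. Let $(f',g')\preceq(f,g)$. Since there is no level above 2, we have $L_2(g'(a))\subseteq L_2(g(a))$ for all $a$, and equality follows. By (3), $f'\preceq f$. As before, $f'$ has the tuples of $f$, and then $g'$ has those of $g$. This proves (Rel).

*Case $d=2$.* Order the types of each $\mathcal T_i$ by rank. Order pairs by their maximum and then by their minimum. This order is modular and strictly increasing in each coordinate. Write $f_a,g_a$ for the ranks of $f(a),g(a)$.

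Choose $g\in Q$ minimizing $\sum_a\max(f_a,g_a)$ and, subject to this, $\sum_a g_a$. Let $(f',g')\preceq(f,g)$. Then $\max(f_a,g'_a)\le\max(f_a,g_a)$ for all $a$, and the choice of $g$ forces equality.

If $f'_a>f_a$ for some $a$, then $g_a\ge f'_a>f_a$, and the equality gives $g'_a=g_a$. This makes $(f'_a,g'_a)$ strictly worse than $(f_a,g_a)$, a contradiction. So $f'\preceq f$, whence $f'_a=f_a$ for all $a$. It follows that $g'_a\le g_a$ for all $a$, with equality by the choice of $g$. This proves (Rel). ∎

In particular, consider the three defaults $\mathbf T(\top)\sqsubseteq A_i$, for $i=1,2,3$. No system of modular preferences lets pointwise minimization keep them separate, even in the weak sense of (Rel). By Proposition 1, this includes the multi-aspect semantics.

## 5 Grounding and its relation with rational closure

We now give up pointwise minimization and keep two of its properties. One is that names do not matter. A *renaming* permutes the concept names, the role names and the individual names.

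- **(Inv)** $\mathrm{Sel}(\pi K)=\pi\,\mathrm{Sel}(K)$ for every renaming $\pi$.

The other is that an improvement for all individuals is accepted. Its weak form mentions only the ranks of rational closure.

- **(Weak)** If $g\in \mathrm{Pos}(K)$ and $\rho(g(a))<\rho(f(a))$ for every $a$, then $f\notin \mathrm{Sel}(K)$.

Neither postulate weighs an exception of one individual against an exception of another. The next construction shows that, together with (Sep), they force such comparisons.

Let $K=(\mathcal T,\mathcal A)$ have individuals $a_0,\dots,a_{n-1}$, with indices modulo $n$. For $j=0,\dots,n-1$, obtain $K^j$ by replacing each concept and role name with a fresh copy indexed by $j$, and each $a_i$ with $a_{i-j}$. Let $K^*=\bigcup_jK^j$, and let $\mathcal T^{(n)}$ be its TBox.

In $K^*$ every individual plays every part exactly once. By Lemma 1, the types of $\mathcal T^{(n)}$ are the $n$-tuples of types of $\mathcal T$. For a profile $f$ of $K$, define

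$$f^*(a_i)=\big(f(a_i),f(a_{i+1}),\dots,f(a_{i+n-1})\big),\qquad \bar f=f^*(a_0).$$

**Lemma 3.** *We have $f\in \mathrm{Pos}(K)$ iff $f^*\in \mathrm{Pos}(K^*)$. Under (Sep) and (Inv), also $f\in \mathrm{Sel}(K)$ iff $f^*\in \mathrm{Sel}(K^*)$.*

**Proof.** The $j$-th component of $f^*$ is the image of $f$ under the renaming that turns $K$ into $K^j$. So it is possible for $K^j$ iff $f$ is possible for $K$. By (Inv), it is selected iff $f$ is. The $K^j$ are pairwise independent, so Lemma 1 gives $\mathrm{Pos}(K^*)=\prod_j\mathrm{Pos}(K^j)$, and (Sep) gives $\mathrm{Sel}(K^*)=\prod_j\mathrm{Sel}(K^j)$. ∎

By Proposition 2, separation loses a conclusion of rational closure. Under (Inv) and (Weak), it must even reverse one.

**Theorem 3.** *Let a selection, defined on all knowledge bases, satisfy (Sep), (Inv) and (Weak). Then every selected profile minimizes $\max_a\rho(f(a))$ over the possible profiles. In particular, the selection entails $\mathit{Travels}(\mathit{ann})$ from $K_e\cup K_w$, whose rational closure contains $\neg \mathit{Travels}(\mathit{ann})$.*

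**Proof.** By Lemma 1, $\rho(f^*(a_i))=\max_a\rho(f(a))$ for every $i$. If a possible $g$ has a smaller maximum than $f$, then $g^*$ gives every individual a lower rank than $f^*$ does. By (Weak), $f^*$ is not selected, and by Lemma 3 neither is $f$.

In $K_e$, the maximum is 1 if Ann travels and 2 otherwise. So Ann travels in every selected profile of $K_e$ and, by (Sep), in every selected profile of $K_e\cup K_w$. ∎

To determine the selection completely, we tie it to a given TBox semantics.

**Definition 7 (Closures and their extensions).** Fix a class of TBoxes closed under renaming and under unions of independent members. A *closure* assigns a preference to each TBox of the class, invariantly under renaming. It is *modular* if all these preferences are modular. It is *separable* if, for independent TBoxes,

$$\sigma\preceq\sigma'\iff(\sigma,\tau)\preceq(\sigma',\tau).$$

A *separating extension* of the closure is a selection, defined on the knowledge bases with TBox in the class, that satisfies (Sep), (Inv) and unanimity:

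- **(Una)** If $f\in \mathrm{Sel}(K)$, $g\in \mathrm{Pos}(K)$ and $g\preceq f$, then $g\in \mathrm{Sel}(K)$ and $f\preceq g$.

Thus dominated profiles are rejected, and profiles that tie for every individual are treated alike. Pointwise minimization satisfies (Una), and (Una) implies (Weak).

**Definition 8 (Grounding).** The *grounding* of a closure is the selection $\mathrm{Gr}$ in which $\mathrm{Gr}(K)$ consists of the $f\in \mathrm{Pos}(K)$ such that no $g\in \mathrm{Pos}(K)$ has $\bar g\prec\bar f$ in the preference of $\mathcal T^{(n)}$.

Grounding regards the $n$ individuals as $n$ independent aspects of one object. Since the closure is invariant, the result does not depend on how the individuals are enumerated or the copies are named. We can now state the main result.

**Theorem 4.** *Every separating extension of a closure satisfies $\mathrm{Sel}(K)\subseteq \mathrm{Gr}(K)$ for all $K$. A modular closure has a separating extension iff it is separable, and then grounding is its only separating extension.*

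**Proof.** Let $\mathrm{Sel}$ be a separating extension. Take $f\in \mathrm{Sel}(K)$ and $g\in \mathrm{Pos}(K)$ with $\bar g\preceq\bar f$.

The renaming that shifts the $n$ copies cyclically maps $\mathcal T^{(n)}$ to itself, so it preserves the preference of $\mathcal T^{(n)}$. Applied $i$ times, it sends $\bar f$ to $f^*(a_i)$ and $\bar g$ to $g^*(a_i)$. Hence $g^*(a_i)\preceq f^*(a_i)$ for every $i$.

By Lemma 3, $f^*$ is selected and $g^*$ is possible. By (Una), $g^*$ is selected and $f^*\preceq g^*$. Using Lemma 3 again, and evaluating at $a_0$, we obtain

$$g\in \mathrm{Sel}(K)\quad\text{and}\quad\bar f\preceq\bar g.\tag{4}$$

The second part of (4) shows that $f\in \mathrm{Gr}(K)$.

*Uniqueness.* Let the closure be modular and pick $f\in \mathrm{Sel}(K)$. Every $g\in \mathrm{Gr}(K)$ has $\bar g\preceq\bar f$, so $g\in \mathrm{Sel}(K)$ by (4). Thus $\mathrm{Sel}=\mathrm{Gr}$.

*Separability is necessary.* With one individual $a$, grounding selects the least possible types. Take two independent TBoxes, with ABoxes $\{(\sigma\sqcup\sigma')(a)\}$ and $\{\tau(a)\}$. By (Sep), $\sigma$ is selected in the first knowledge base iff $(\sigma,\tau)$ is selected in the union. This says that $\sigma\preceq\sigma'$ iff $(\sigma,\tau)\preceq(\sigma',\tau)$.

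*Separability is sufficient.* Let the closure be modular and separable. Changing one component at a time shows that, in a union of independent TBoxes,

$$\sigma_j\preceq\tau_j\text{ for all }j\ \Longrightarrow\ (\sigma_j)_j\preceq(\tau_j)_j,\tag{5}$$

and that the conclusion is strict if one premise is.

By (5) and totality, the least elements of a product set are exactly the pairs of least elements. Since $(\mathcal T_1\cup\mathcal T_2)^{(n)}=\mathcal T_1^{(n)}\cup\mathcal T_2^{(n)}$, grounding satisfies (Sep).

If $f\in \mathrm{Gr}(K)$ and $g\preceq f$ is possible, then $\bar g\preceq\bar f$ by (5), so $g\in \mathrm{Gr}(K)$. No inequality $g(a)\preceq f(a)$ can be strict, as that would give $\bar g\prec\bar f$. This is (Una). Finally, (Inv) follows from the invariance of the closure. ∎

The uniqueness argument uses only renamed copies of the given ABox. It therefore also applies to semantics defined only on ABoxes with atomic assertions.

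For the next result, recall that the lexicographic closure (Lehmann 1995) compares types by the number of defaults of each rank that they violate, starting from the highest rank.

**Corollary 1.**

1. *On flat TBoxes, the multi-aspect semantics has exactly one separating extension. It minimizes the sum of the ranks of the individuals.*
2. *On all TBoxes, the lexicographic closure has exactly one separating extension. It minimizes, from the highest rank down, the number of pairs $(a,\delta)$ such that $a$ violates a default $\delta$ of that rank.*

**Proof.** Both closures are modular and invariant, and both refine $\rho$. By Lemma 1, an independent union preserves the ranks of antecedents, so flat TBoxes are closed under such unions.

In a union of flat TBoxes, the sets $V(\sigma,\tau)$ are ordered as a product. Each step of a chain raises $\mathit{ht}(\sigma)+\mathit{ht}(\tau)$, and chains from the two factors can be concatenated. Hence $\mathit{ht}(\sigma,\tau)=\mathit{ht}(\sigma)+\mathit{ht}(\tau)$. For the lexicographic closure, the counts of violations add in the same way.

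So both closures are separable, and their groundings are as described. Apply Proposition 1 and Theorem 4. ∎

Part 1 does not extend to all TBoxes. In Example 1, the pair $(1,0)$ is preferred to $(2,0)$, but $(1,2)$ and $(2,2)$ tie. The multi-aspect semantics is thus not separable there.

Uniqueness also gives a complexity lower bound that holds for all modular closures at once. Let

$$\mathcal T_0=\{\mathbf T(\top)\sqsubseteq A,\ \ A\sqsubseteq\neg\exists r.A,\ \ \neg\exists r.A\sqsubseteq A\}.$$

This TBox is flat. For a simple undirected graph $G$, let $\mathcal A_G$ contain $\top(v)$ for each vertex $v$, and $r(u,v)$ and $r(v,u)$ for each edge $uv$.

**Corollary 2.** *Take any modular closure whose class contains $\mathcal T_0$, and any separating extension of it. Deciding whether $(\mathcal T_0,\mathcal A_G)$ entails $A(v)$ is $\mathrm P^{\mathrm{NP}[\log]}$-hard. In contrast, $A(v)$ is in the rational closure iff $v$ has no neighbour.*

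**Proof.** The TBox has two types, determined by $A$ and $\neg A$, of ranks 0 and 1. In every model, the vertices in $A$ form an independent set of $G$. Every independent set $U$ arises in this way: add one element in $A$ with no successors, and make it an $r$-successor of each vertex outside $U$.

Rational closure therefore selects the inclusion-maximal independent sets. A vertex belongs to all of them iff it has no neighbour.

The types of $\mathcal T_0^{(n)}$ are the tuples in $\{0,1\}^n$. A permutation $\pi$ of the copies preserves the preference. If $x\prec\pi x$, then $x\prec\pi x\prec\pi^2x\prec\dots$ would return to $x$, which is impossible. The same excludes $\pi x\prec x$. By totality, tuples with equally many ones tie.

By Theorem 4 the closure is separable, so replacing a 1 with a 0 is a strict improvement. Hence the preference counts ones. The extension is grounding, so it selects the independent sets of maximum cardinality. Deciding whether a vertex belongs to all of these is $\mathrm P^{\mathrm{NP}[\log]}$-hard (Lopatenko and Bertossi 2007, Proposition 4 of the arXiv version). ∎

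**Example 3.** Uniqueness fails if any postulate is dropped, or if (Sep) is weakened to (Rel). For the lexicographic closure, consider the following selections.

- Pointwise minimization satisfies (Inv) and (Una).
- Selecting all possible profiles satisfies (Sep) and (Inv).
- Minimizing the individuals one after another, in a fixed order of names, satisfies (Una). It satisfies (Sep) because, by (5), each step turns a product set into the product of the results of that step on its factors.
- The union of the previous selections over all orders satisfies (Rel), (Inv) and (Una).

Take for $G$ a path with three vertices, whose middle vertex comes first in the fixed order. All four selections contain the profile in which only the middle vertex is in $A$. Grounding does not.

## 6 Conclusions and Related Works

On ABoxes one must choose between keeping rational closure and separating aspects, and pointwise minimization in general delivers neither for a proper strengthening. If one chooses separation, with invariance and unanimity, a modular TBox closure leaves no further choice. The exceptions of different individuals must be weighed exactly as the closure weighs the exceptions of one individual in different aspects.

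We required separation only for disjoint vocabularies. The impossibility and uniqueness results therefore hold under any stronger requirement, while the existence results are proved only for this one.

The closest earlier works are Gliozzi (2016) and the ABox closure of Giordano et al. (2013, 2015). The multi-aspect semantics was developed into the multipreference closure by Giordano and Gliozzi (2018, 2021), whose comparisons with rational closure concern inclusions and conditionals. Casini and Straccia (2010) treat individuals along a chosen order, which is the source of the last two selections in Example 3. They also adapted the lexicographic closure to DLs (Casini and Straccia 2012).

In propositional logic, the lexicographic closure both strengthens rational closure and satisfies syntax splitting (Heyninck, Kern-Isberner and Meyer 2022). Proposition 2 and Theorem 3 show that this compatibility is lost with two individuals.

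Counting violations over ground instances is a known idea. It is used in the first-order ranking semantics of Kern-Isberner and Thimm (2012) and in the cost-based semantics of Bienvenu, Bourgaux and Jean (2024). Theorem 4 adds that grounding is forced by postulates that do not compare individuals.

The level-wise order and the maximum-then-minimum order in the proof of Theorem 2 are the duals of the discrimin and leximin orders (Dubois, Fargier and Prade 1996). Letting every individual play every part recalls Harsanyi's (1953) impartial observer. Theorem 4 is analogous to the characterizations of utilitarianism by d'Aspremont and Gevers (1977) and Myerson (1981), although it uses neither numerical utilities nor lotteries. The hardness result used in Corollary 2, and the contrast between maximal and maximum independent sets, come from the work of Lopatenko and Bertossi (2007) on database repairs.
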